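# Minimax inference on the value of a high-dimensional surrogate treatment rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules are often learned by minimizing a weighted logistic loss with a lasso penalty. We study the value of the population minimizer of this loss, without assuming that it is the optimal rule. We assume bounded weights built from fixed working models with a small product error, sub-Gaussian covariates, and a well-conditioned Hessian. Suppose that the minimizer has $s$ nonzero coordinates out of $p$, and that the treatment effect times the covariate density is $r$-Hölder across the decision boundary. For $p\ge\log n$ and $s\log p\le n^{1-\kappa}$, we construct an estimator with error of order

$$n^{-1/2}+(s\log p/n)^{(1+\alpha)/2},\qquad \alpha=\min\{r,\;2r/(2r+1)\}.$$

It uses neither $s$ nor $r$, apart from an upper bound on $r$. For $s\le p^{1/2-\kappa}$ we prove a matching lower bound, in a randomized trial with Gaussian covariates and a linear optimal rule. The threshold for root-$n$ inference is therefore $s\log p\asymp n^{\alpha/(1+\alpha)}$. At every finite smoothness, this is below the threshold $n^{1/2}$ used for a single coefficient.

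**Keywords:** Individualized treatment rule; surrogate loss; value function; high-dimensional inference; minimax rate.

## 1 Introduction

An individualized treatment rule chooses a treatment for each patient from a covariate vector $X\in\mathbb R^p$. Its value is the mean outcome in a population that follows it. Maximizing an estimated value over linear rules is a nonconvex problem, so it is common to minimize a weighted convex surrogate instead (Zhao et al., 2012, 2019). Liang et al. (2020) bring this approach to high-dimensional observational data. They test coordinates of the population minimizer $\beta^*$ under the sparsity condition $s\log p=o(n^{1/2})$. They also give a single-split interval for the value of $D^*(x)=\mathrm{sgn}(x^\top\beta^*)$. We call $D^*$ the *surrogate rule*. Its value is what the method would deliver with unlimited data.

Work on value inference has concentrated on optimal rules. Luedtke and van der Laan (2016) and Shi et al. (2020) handle non-unique optimal rules by sample splitting. Liu et al. (2025) study policy values through a nonparametric surrogate fit. At an optimal rule, an error in the fitted boundary has no first-order effect on the value. Theorem 4 of Liang et al. (2020) obtains the same protection from their Condition (C6), which requires the treatment effect to vanish on the boundary of $D^*$. This condition can fail even when the optimal rule is linear. They note that stronger assumptions are then needed, and refer to a supplementary theorem that we have not seen. We ask how accurately *any* method can learn the value of $D^*$ without this condition.

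In fixed dimension, the accuracy of a misspecified working rule can be estimated at the root-$n$ rate under smoothness conditions (Uno et al., 2007). Laber and Murphy (2011) treat test error in non-regular cases. Chen et al. (2025) show, for nonparametric rules, how a non-vanishing boundary integral changes the behavior of a value functional. In high dimensions, that integral is an unknown and possibly dense vector, and it multiplies the error of the lasso. The closest high-dimensional result that we know is by Liang and Tan (2025). They extend debiasing (van de Geer et al., 2014; Ning and Liu, 2017) to dense linear functionals of a misspecified sparse fit, with a known loading vector and a sparse inverse Hessian. Here the functional is nonlinear, and its loading must be learned from patients near the boundary.

In this work, we determine the minimax rate for the logistic surrogate with fixed working models, under the boundedness, sparsity and smoothness conditions of Section 3. The rate has an elbow at smoothness $1/2$. In the Lipschitz case the root-$n$ threshold is $s\log p\asymp n^{2/5}$. There is thus a range of sparsity in which each coefficient of the rule is root-$n$ estimable and its value is not. One procedure attains the rate across sparsity and smoothness levels, with no sparsity condition on the inverse Hessian. Its Wald interval is valid everywhere below the threshold when the product error of the working models is $o(n^{-1/2})$. Above the threshold, a uniformly valid interval must be long even at a law where the surrogate rule is exactly optimal.

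## 2 Method

### 2.1 The surrogate rule

We observe $n$ independent copies of $(X,A,Y)$, with treatment $A\in\{-1,1\}$ and outcome $Y$. Write $\pi(a;x)=\mathrm{pr}(A=a\mid X=x)$, $Q(a;x)=E(Y\mid X=x,A=a)$ and $\Delta(x)=Q(1;x)-Q(-1;x)$. Under the usual causal assumptions, the rule $\mathrm{sgn}(x^\top\beta)$ has value

$$V(\beta)=E\{Q(-1;X)\}+E[\Delta(X)1\{X^\top\beta\ge0\}].$$

Let $\pi^m$ and $Q^m$ be working models. We treat them as given functions, which may change with $n$. If they were fitted on an independent sample, all assumptions and conclusions are conditional on that sample. Define

$$W_a=Q^m(a;X)+\frac{1\{A=a\}}{\pi^m(a;X)}\{Y-Q^m(a;X)\},\qquad \Gamma=W_1-W_{-1},\qquad M=|W_1|+|W_{-1}|.$$

With the logistic surrogate, the loss of Liang et al. (2020) for one observation at score $t$ equals

$$l(t)=M\log\{2\cosh(t/2)\}-\Gamma t/2 .$$

Put $L(\beta)=E\{l(X^\top\beta)\}$, $H(\beta)=\nabla^2L(\beta)$ and $\beta^*=\arg\min L$. The target is $V(\beta^*)$.

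Split the data into four folds of size $N=n/4$, and let $E_n^{(i)}$ be the average over fold $i$. Set $\eta=(\log p/N)^{1/2}$ and $\lambda=R\eta$, where $R$ is a tuning constant. The first fold gives

$$\widehat\beta\in\arg\min_\beta\; E_n^{(1)}\{l(X^\top\beta)\}+\lambda\|\beta\|_1,\qquad \widehat D(x)=\mathrm{sgn}(x^\top\widehat\beta). \tag{1}$$

A held-out average of $W_{\widehat D(X)}$ estimates $V(\widehat\beta)$. To reach $V(\beta^*)$, we must remove the linear term $\nabla V(\widehat\beta)^\top(\widehat\beta-\beta^*)$.

### 2.2 Estimation of the boundary gradient

Fix an integer $\bar r\ge1$. Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le\bar r$. Write $K_h(t)=K(t/h)/h$. The average of $\Gamma K_h(X^\top\widehat\beta)X$ estimates the gradient, but the best bandwidth depends on both sparsity and smoothness. We avoid this choice by thresholding differences between successive bandwidths, as in wavelet shrinkage (Donoho, 1995).

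Let $h_k=2^{-k}/\log n$, and let $J$ be the least $k\ge0$ with $h_k\le\eta$. Put $\Psi_0=K_{h_0}$ and $\Psi_k=K_{h_k}-K_{h_{k-1}}$ for $k\ge1$. Define

$$\widehat\theta_k=E_n^{(2)}\{\Gamma\,\Psi_k(X^\top\widehat\beta)X\},\qquad \widehat g=\sum_{k=0}^J\mathrm{soft}\big(\widehat\theta_k,\ \lambda h_k^{-1/2}\big), \tag{2}$$

where $\mathrm{soft}(y,t)=\mathrm{sgn}(y)(|y|-t)_+$ acts on each coordinate.

### 2.3 De-correlation along a dense direction

We next need a vector $v$ of bounded length for which $H(\widehat\beta)v$ is close to $\widehat g$ in every coordinate. Javanmard and Montanari (2014) impose such a constraint on the sample Hessian. Our score is not conditionally centered given $X$, so we evaluate it on a separate fold and need the constraint for the population Hessian.

Algorithm 1 achieves this in one pass. It combines approachability (Blackwell, 1956) with multiplicative weights (Freund and Schapire, 1999), as is done in online calibration (Gupta et al., 2022). The update factor $F(x)=1+x+x^2/2$ is from Catoni (2012).

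> **Algorithm 1: De-correlating direction**
>
> **Input:** A vector $\beta$; a unit vector $g$; observations $t=1,\dots,N$, with losses $l_t$.
>
> **Output:** $\bar v=N^{-1}\sum_{t=1}^N v_t$.
>
> Set $w^+_{1j}=w^-_{1j}=1$ for $j\le p$. For $t=1,\dots,N$:
> 1. Put $u_t=w_t^+-w_t^-$ and $v_t=Ru_t/\|u_t\|_2$, with $v_t=0$ if $u_t=0$.
> 2. Compute $\xi_t=g-l_t''(X_t^\top\beta)X_tX_t^\top v_t$.
> 3. Update $w^\pm_{t+1,j}=w^\pm_{tj}F(\pm\eta\xi_{tj})$ for each $j$.

**Lemma 1.** *Assume Condition (C1) below. Let $\beta$ and $g$ be nonrandom, and suppose $\lambda_{\min}\{H(\beta)\}\ge1/R$. Then $\|\bar v\|_2\le R$, and with probability at least $1-2/p$,*

$$\|g-H(\beta)\bar v\|_\infty\le C\eta,$$

*where $C$ depends only on $R$ and the constant in (C1).*

### 2.4 Inference of the value

> **Algorithm 2: Inference of $V(\beta^*)$**
>
> **Input:** $n$ observations; working models; $K$ and $R$.
>
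> **Output:** An estimate and a 95% confidence interval.
>
> 1. Compute $\widehat\beta$ by (1) and $\widehat g$ by (2).
> 2. Run Algorithm 1 on fold 3 with $\beta=\widehat\beta$ and $g=\widehat g/\|\widehat g\|_2$. Set $\widehat v=\|\widehat g\|_2\bar v$, or $\widehat v=0$ if $\widehat g=0$.
> 3. Let $\widehat V$ and $\widehat\sigma^2$ be the sample mean and variance, on fold 4, of
> $$\psi=W_{\widehat D(X)}-l'(X^\top\widehat\beta)X^\top\widehat v .$$
> 4. Report $\widehat V\pm1.96\,\widehat\sigma N^{-1/2}$.

After the lasso fit, the procedure takes $O(np\log n)$ operations.

## 3 Theoretical properties

Fix $B\ge1$, $0<r\le\bar r$ and $0<\kappa<1/2$. Throughout, $s$ and $p$ may depend on $n$, subject to

$$s\ge2,\qquad p\ge\log n,\qquad s\log p\le n^{1-\kappa}. \tag{3}$$

The $r$-Hölder norm of a function on $\mathbb R$ is the largest supremum norm of its derivatives of order $0,\dots,\lceil r\rceil-1$, plus the Hölder seminorm of the last one with exponent $r+1-\lceil r\rceil$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

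**(C1)** $|Y|\le B$, $|W_a|\le B$ for $a=\pm1$, and $E\exp\{(u^\top X)^2/B^2\}\le2$ for all unit vectors $u$.

**(C2)** The minimizer $\beta^*$ exists, $\|\beta^*\|_0\le s$, $\|\beta^*\|_2\le B$ and $\lambda_{\min}\{H(\beta^*)\}\ge1/B$.

**(C3)** There is a unit vector $e$ with $e^\top\beta^*\ge1/B$ and the following property. Put $Z=e^\top X$ and $U=X-Ze$. Almost surely, $Z$ has a conditional density $f(z\mid U)\le B$, and

$$q(z\mid U)=\Delta(ze+U)f(z\mid U)$$

has $r$-Hölder norm at most $B$ as a function of $z\in\mathbb R$.

**(C4)** The product error $b=\max_a\big\|\{\pi(a;X)/\pi^m(a;X)-1\}\{Q(a;X)-Q^m(a;X)\}\big\|_{L_2}$ is at most $Bn^{-1/2}$.

**(C5)** $\mathrm{var}\{W_{D^*(X)}-l'(X^\top\beta^*)X^\top v\}\ge1/B$ for all $v\in\mathbb R^p$.

Condition (C3) asks for smoothness along one direction that crosses the boundary, as in smoothed maximum score estimation (Horowitz, 1992). The direction need not be known, and the other covariates may be discrete. Condition (C4) holds with $b=0$ if either working model is correct. Condition (C5) is used only for normality. None of these conditions requires $D^*$ to be optimal or the optimal rule to be linear.

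Define

$$\delta=(s\log p/n)^{1/2},\qquad \alpha=\min\Big\{r,\frac{2r}{2r+1}\Big\},\qquad \rho_n=n^{-1/2}+\delta^{1+\alpha}.$$

**Theorem 1.** *Assume (3). There is $R_0$, depending only on $B$ and $K$, such that for every fixed $R\ge R_0$,*

$$\widehat V-V(\beta^*)=O_p(\rho_n)\quad\text{uniformly over }\mathcal P .$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $s\log p=o(n^{\alpha/(1+\alpha)})$, and let $b_n=o(n^{-1/2})$. Uniformly over the laws in $\mathcal P$ with $b\le b_n$,*

$$N^{1/2}\{\widehat V-V(\beta^*)\}/\widehat\sigma$$

*converges in distribution to a standard normal variable. If, in addition, $q(z\mid U)=0$ almost surely at the point where $(ze+U)^\top\beta^*=0$, then $\widehat\sigma^2-\mathrm{var}\{W_{D^*(X)}\}\to0$ in probability.*

Thus, when the effect does vanish on the boundary, the variance per held-out observation is that of the single-split procedure.

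The next theorem shows that the rate and the threshold cannot be improved. It covers two working outcome models, indexed by $\omega$. For $\omega=0$ the model is a known function, as in Theorems 1 and 2. For $\omega=1$ it is the unknown true regression, which gives the target of Liang et al. (2020) under correct specification.

**Theorem 3.** *Assume (3), $s\le p^{1/2-\kappa}$ and $B\ge B_0(r)$. Let $\pi^m=1/2$ and $Q^m=\omega Q$, with $\omega\in\{0,1\}$. There is $c>0$ such that, for all large $n$, $\mathcal P$ contains a finite family $\mathcal F$ with the following properties.*

*(a) Under each law in $\mathcal F$, $X$ is standard normal, $\pi=1/2$, and the optimal rule is almost surely unique, linear and $s$-sparse.*

*(b) Every estimator $\widetilde V$ satisfies $\max_{P\in\mathcal F}P\{|\widetilde V-V(\beta^*)|\ge c\rho_n\}\ge0.45$.*

*(c) There is $P_0\in\mathcal F$ under which $D^*$ is optimal and $\Delta$ vanishes on its boundary. Any interval with coverage at least $0.95$ throughout $\mathcal F$ has length at least $c\rho_n$ with $P_0$-probability at least $0.8$.*

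Table 1 gives some cases.

**Table 1.** Minimax rates and root-$n$ thresholds.

| Smoothness $r$ | Second term of $\rho_n$ | Threshold for $s\log p$ |
|---|---|---|
| $1/4$ | $(s\log p/n)^{5/8}$ | $n^{1/5}$ |
| $1/2$ | $(s\log p/n)^{3/4}$ | $n^{1/3}$ |
| $1$ | $(s\log p/n)^{5/6}$ | $n^{2/5}$ |
| $2$ | $(s\log p/n)^{9/10}$ | $n^{4/9}$ |

**Remark 1.** Two different obstacles produce the elbow. In both, $\beta^*$ rotates by an undetectable angle of order $\delta$ in an unknown sparse direction.

- For $r\le1/2$, the rotation alone changes the value by $\delta^{1+r}$. This resembles estimation of the norm of a sparse vector (Collier et al., 2017).
- For $r>1/2$, the boundary gradient can also change undetectably, by $\delta^{2r/(2r+1)}$ in the same direction. The value moves by the product of the two changes, as in lower bounds for doubly robust functionals (Robins et al., 2009).

**Remark 2.** For a known unit vector $g$, Algorithm 1 gives the estimator $g^\top\widehat\beta-E_n^{(4)}\{l'(X^\top\widehat\beta)X^\top\bar v\}$ of $g^\top\beta^*$. By Lemmas 1 and S1 and expansion (S3), its error is $O_p(n^{-1/2}+\delta^2)$. The gap between coefficients and value therefore occurs within a single class of laws.

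**Remark 3.** Given a binary label $\widetilde Y\in\{-1,1\}$, draw an independent random sign $A$ and set $Y=A\widetilde Y$, $\pi^m=1/2$ and $Q^m=0$. Then $\beta^*$ is the population logistic regression coefficient, and $\{1-V(\beta^*)\}/2$ is its misclassification rate. Theorems 1 and 2 apply directly. The proof of Theorem 3 applies after replacing (S5) by the binary law with mean $\mu$, for which $M=2$. The same minimax rate therefore holds for the error of a misspecified sparse logistic classifier.

## 4 Discussion

The condition that the treatment effect vanishes on the surrogate boundary has real statistical content. By Theorem 3(c), an analyst who cannot assume it must report a longer interval above the threshold, even when it happens to be true.

Our results have several limits. The target $\beta^*$ depends on the working models through $M$, and our upper bounds concern the models actually used. For the target defined by their unknown limits, we prove only the lower bound. That bound needs $s\le p^{1/2-\kappa}$, so faster rates may be possible when $p$ is closer to $s$. We do not claim that the variance in Theorem 2 is efficient. Finally, we have not studied the choice of $R$ or the finite-sample performance numerically.

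## SUPPLEMENTARY MATERIALS

Constants $C,c>0$ depend only on $B,r,\kappa,K,R$, while $C_B$ depends only on $B$ and $K$. All may change between lines, and $n$ is sufficiently large. Expectations containing fitted quantities are taken over a new observation. Note that $s^{1/2}\eta=2\delta\to0$.

### S1 The initial estimator

Since $|\Gamma|\le M\le2B$, the first three derivatives of $l$ are bounded by $2B$. By (C1),

$$\|H(\beta)-H(\beta')\|_{\rm op}\le C_B\|\beta-\beta'\|_2. \tag{S1}$$

Hence there is a Euclidean ball $\mathcal N$ about $\beta^*$, with radius depending only on $B$, on which

$$\lambda_{\min}\{H(\beta)\}\ge\frac1{2B},\qquad e^\top\beta\ge\frac1{2B},\qquad \|\beta\|_2\le2B.$$

**Lemma S1.** *If $R\ge C_B$, then with probability at least $1-2/p$,*

$$\|\widehat\beta-\beta^*\|_2+s^{-1/2}\|\widehat\beta-\beta^*\|_1\le C\delta .$$

*Proof.* We use the convexity argument of van de Geer (2008). Put $\varrho=19B\lambda s^{1/2}\to0$ and

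$$\Xi=\sup_{\|d\|_1\le s^{1/2}\varrho}\big|(E_n^{(1)}-E)\{l(X^\top\beta^*+X^\top d)-l(X^\top\beta^*)\}\big|.$$

The loss is $2B$-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\varepsilon_i$ and any $t>0$,

$$Ee^{t\Xi}\le E\exp\Big(8Bts^{1/2}\varrho\,\Big\|N^{-1}\sum_i\varepsilon_iX_i\Big\|_\infty\Big)\le2p\exp(C_Bt^2s\varrho^2/N).$$

By Chernoff's bound, $\Xi\le\lambda s^{1/2}\varrho/2$ with probability at least $1-2/p$ when $R\ge C_B$.

On this event, suppose that the left side of the lemma exceeds $\varrho$. By convexity, there is $d$ with $\|d\|_2+s^{-1/2}\|d\|_1=\varrho$ such that the objective in (1) is no larger at $\beta^*+d$ than at $\beta^*$. We have $L(\beta^*+d)-L(\beta^*)\ge\|d\|_2^2/(4B)$ and

$$\|\beta^*+d\|_1-\|\beta^*\|_1\ge\|d\|_1-2s^{1/2}\|d\|_2=s^{1/2}(\varrho-3\|d\|_2).$$

Therefore

$$\lambda s^{1/2}\varrho/2\le3\lambda s^{1/2}\|d\|_2-\|d\|_2^2/(4B)\le9B\lambda^2s,$$

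which contradicts the choice of $\varrho$. ∎

### S2 The boundary gradient

For $\beta\in\mathcal N$, define

$$\beta_e=e^\top\beta,\quad z_\beta=-U^\top\beta/\beta_e,\quad x_\beta=z_\beta e+U,\quad G(\beta)=\beta_e^{-1}E\{q(z_\beta\mid U)x_\beta\},$$

and write $z^*=z_{\beta^*}$. For a unit vector $u$, the variable $u^\top x_\beta$ is a linear form in $X$ with coefficient norm at most $C_B$. The variable $z_\beta-z^*$ is a linear form with coefficient norm at most $C_B\|\beta-\beta^*\|_2$. Condition (C1) controls the moments of both. In particular, $\|G(\beta)\|_2\le C_B$.

**Lemma S2.** *For $\beta\in\mathcal N$ and $0<h\le1$:*

*(a) $|V(\beta)-V(\beta^*)-G(\beta)^\top(\beta-\beta^*)|\le C\|\beta-\beta^*\|_2^{1+\min(r,1)}$.*

*(b) $\|E\{\Delta(X)K_h(X^\top\beta)X\}-G(\beta)\|_2\le Ch^r$.*

*(c) $E[|X_j|^\nu1\{|X^\top\beta|\le2h\}]\le h\,\nu!\,C_B^\nu$ for all $j$ and all integers $\nu\ge2$.*

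*Proof.* (a) By Hölder continuity of $q$,

$$V(\beta)-V(\beta^*)=E\int_{z_\beta}^{z^*}q(z\mid U)\,dz=E\{q(z_\beta\mid U)(z^*-z_\beta)\}+O\big(\|\beta-\beta^*\|_2^{1+\min(r,1)}\big).$$

Since $x_\beta^\top\beta=0$ and $x_\beta^\top\beta^*=\beta_e^*(z_\beta-z^*)$,

$$G(\beta)^\top(\beta-\beta^*)=(\beta^*_e/\beta_e)\,E\{q(z_\beta\mid U)(z^*-z_\beta)\}.$$

Replacing the ratio by one costs $O(\|\beta-\beta^*\|_2^2)$.

(b) Substituting $z=z_\beta+ht/\beta_e$ turns the expectation into

$$\beta_e^{-1}E\int K(t)\,q(z_\beta+ht/\beta_e\mid U)\,(x_\beta+hte/\beta_e)\,dt .$$

Replace $q$ by its Taylor polynomial of degree $\lceil r\rceil-1$ at $z_\beta$. The integrand becomes $K(t)$ times a polynomial of degree at most $\bar r$, and the expression equals $G(\beta)$. The Taylor remainder is at most $Ch^r$. Its contribution in a unit direction $u$ is at most $Ch^rE(|u^\top x_\beta|+2B)\le Ch^r$.

(c) On the stated event, $|Z-z_\beta|\le4Bh$, so $|X_j|\le|x_{\beta,j}|+4B$. Given $U$, the event has probability at most $8B^2h$. The claim follows from the sub-Gaussian moments of $x_{\beta,j}$. ∎

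**Lemma S3.** *Condition on a first fold for which the conclusion of Lemma S1 holds, and put $d=\widehat\beta-\beta^*$. If $R\ge C_B$, then with probability at least $1-2/p$,*

$$\|\widehat g\|_2\le\|G(\widehat\beta)\|_2+C(\log n)^{-r},\qquad |\{\widehat g-G(\widehat\beta)\}^\top d|\le C\delta^{1+\alpha}.$$

*Proof.* For large $n$ we have $\widehat\beta\in\mathcal N$, $\eta/2<h_J\le\eta$ and $J+1\le\log n\le p$. Let $\theta_k=E\{\Delta(X)\Psi_k(X^\top\widehat\beta)X\}$.

Since $|\Psi_k(t)|\le C_Bh_k^{-1}1\{|t|\le2h_k\}$, Lemma S2(c) bounds the $\nu$th absolute moment of each summand of $\widehat\theta_{kj}$ by $\nu!\,C_B^\nu h_k^{1-\nu}$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, with probability at least $1-2p^{-3}$,

$$|\widehat\theta_{kj}-E\widehat\theta_{kj}|\le C_B(\eta h_k^{-1/2}+\eta^2h_k^{-1})\le C_B\eta h_k^{-1/2}.$$

The product in (C4) equals $E(W_a\mid X)-Q(a;X)$. By the Cauchy–Schwarz inequality and Lemma S2(c),

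$$|E\widehat\theta_{kj}-\theta_{kj}|\le C_Bb\,h_k^{-1/2}\le C_B\eta h_k^{-1/2}.$$

A union bound gives $\|\widehat\theta_k-\theta_k\|_\infty\le\lambda h_k^{-1/2}$ for all $k\le J$, with probability at least $1-2/p$.

On this event, each thresholded coordinate lies between $0$ and $\theta_{kj}$, and within $2\lambda h_k^{-1/2}$ of $\theta_{kj}$. By Lemma S2(b),

$$\|\theta_0-G(\widehat\beta)\|_2\le Ch_0^r,\qquad \|\theta_k\|_2\le Ch_k^r\ \ (k\ge1),\qquad \Big\|\sum_{k\le J}\theta_k-G(\widehat\beta)\Big\|_2\le Ch_J^r .$$

The first claim follows from $\|\widehat g\|_2\le\sum_k\|\theta_k\|_2$.

For the second, use $\lambda\|d\|_1\le C\delta^2$ and $\|d\|_2\le C\delta$. At each level $k\ge1$, take the better of the $\ell_\infty$–$\ell_1$ and $\ell_2$–$\ell_2$ bounds. This gives

$$|\{\widehat g-G(\widehat\beta)\}^\top d|\le C\Big\{\delta^2(\log n)^{1/2}+\sum_{k=1}^J\min(\delta^2h_k^{-1/2},\ \delta h_k^r)+\delta^{1+r}\Big\}. \tag{S2}$$

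Split the sum at $h_k=\delta^{2/(2r+1)}$. Both parts are geometric and are at most $C\delta^{1+2r/(2r+1)}$. The first term is of smaller order than this because $\delta\le n^{-\kappa/2}$. ∎

### S3 Proof of Lemma 1

Write $H=H(\beta)$, and let $E_t$ denote expectation given the observations before $t$. Then $\bar\xi_t:=E_t\xi_t=g-Hv_t$. Since $\|v_t\|_2\le R$, we have $\|\bar v\|_2\le R$, and (C1) gives $E_t\xi_{tj}^2\le2C_1$ for a constant $C_1$. When $u_t\ne0$,

$$u_t^\top\bar\xi_t=u_t^\top g-R\,u_t^\top Hu_t/\|u_t\|_2\le0.$$

The inequality also holds when $u_t=0$.

Let $\Phi_t=\sum_j(w^+_{tj}+w^-_{tj})$. All weights are positive because $F>0$. Hence

$$E_t\Phi_{t+1}\le(1+C_1\eta^2)\Phi_t+\eta u_t^\top\bar\xi_t\le e^{C_1\eta^2}\Phi_t .$$

As $N\eta^2=\log p$, it follows that $E\Phi_{N+1}\le2p^{1+C_1}$.

Next, $F(x)F(-x)=1+x^4/4\ge1$, so

$$E_t\{1/F(\pm\eta\xi_{tj})\}\le E_tF(\mp\eta\xi_{tj})\le\exp(\mp\eta\bar\xi_{tj}+C_1\eta^2).$$

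By iterated conditioning, the variable

$$\Phi'=\sum_{j,\pm}\exp\Big(\pm\eta\sum_{t\le N}\bar\xi_{tj}\Big)\Big/w^\pm_{N+1,j}$$

also has expectation at most $2p^{1+C_1}$. By Markov's inequality, both $\Phi_{N+1}$ and $\Phi'$ are at most $2p^{2+C_1}$ with probability at least $1-2/p$. On that event,

$$\exp(N\eta\|g-H\bar v\|_\infty)\le\Phi_{N+1}\Phi'\le4p^{4+2C_1}.$$

Take logarithms and divide by $N\eta$. ∎

### S4 Proofs of Theorems 1 and 2

Take $R_0\ge2B$ large enough for Lemmas S1 and S3. Apply Lemma 1 conditionally on the first two folds. With probability at least $1-6/p$, the conclusions of all three lemmas hold. We condition on three folds in this event. Then $\|\widehat v\|_2\le C$ and $\|\widehat g-H(\widehat\beta)\widehat v\|_\infty\le C\eta$.

Put $d=\widehat\beta-\beta^*$. Since $\nabla L(\beta^*)=0$, (S1) gives

$$\|\nabla L(\widehat\beta)-H(\widehat\beta)d\|_2\le C\delta^2. \tag{S3}$$

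Also $|EW_{\widehat D(X)}-V(\widehat\beta)|\le2b$. Therefore

$$\begin{aligned}E\psi-V(\beta^*)={}&\{V(\widehat\beta)-V(\beta^*)-G(\widehat\beta)^\top d\}+\{G(\widehat\beta)-\widehat g\}^\top d\\&+\{\widehat g-H(\widehat\beta)\widehat v\}^\top d+O(\delta^2+b).\end{aligned}$$

Lemmas S2(a) and S3 bound the first two terms by $C\delta^{1+\alpha}$. The third is at most $C\eta\|d\|_1\le C\delta^2$ in absolute value. Thus

$$|E\psi-V(\beta^*)|\le C(\delta^{1+\alpha}+b). \tag{S4}$$

By (C1), $E\psi^4\le C$. Chebyshev's inequality on fold 4 proves Theorem 1.

Under the conditions of Theorem 2, the bound in (S4) is $o(n^{-1/2})$. We have

$$\mathrm{pr}\{\widehat D(X)\ne D^*(X)\}\le B\,E|z_{\widehat\beta}-z^*|\le C\delta.$$

Hence $\psi$ is within $C\delta^{1/2}$ in $L_2$ of $W_{D^*(X)}-l'(X^\top\beta^*)X^\top\widehat v$. By (C5), $\mathrm{var}(\psi)\ge1/(2B)$ for large $n$. The fourth-moment bound gives $\widehat\sigma^2-\mathrm{var}(\psi)=O_p(n^{-1/2})$. The Berry–Esseen theorem, applied conditionally, now gives uniform normality.

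If $q(z^*\mid U)=0$, then $|q(z_{\widehat\beta}\mid U)|\le B|z_{\widehat\beta}-z^*|^{\min(r,1)}$, so $\|G(\widehat\beta)\|_2\to0$. Lemma S3 gives $\|\widehat v\|_2\le R\|\widehat g\|_2\to0$, which proves the last claim. ∎

### S5 Proof of Theorem 3

We compare one law with a mixture over sparse directions, a method also used by Cai and Guo (2017).

**Step 1: construction.** Let $\tau$ be an odd $C^\infty$ function with $0<\tau\le1$ on $(1,2)$ and $\tau=0$ elsewhere on $[0,\infty)$. Let $\chi$ be an even $C^\infty$ function with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. Put $\epsilon=c_1\delta$, where $c_1\in(0,1/3]$ is chosen in Step 5. Set

$$(h,\iota)=\begin{cases}(\epsilon,\,0),& r\le1/2,\\ (\epsilon^{2/(2r+1)},\,1),& r>1/2.\end{cases}$$

Then $\epsilon\le h\to0$, $h^r=\epsilon^\alpha$ and $\iota h^{2r+1}\le\epsilon^2$. Define

$$\gamma(y)=h^r\tau(y/h)+\epsilon^2\tanh y,\qquad \mu(z,t)=\tfrac1{10}\{\tau(z)\chi(ht)+\epsilon\tau(z)^2\tau(t)+\gamma(z+\iota ht)\}.$$

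For large $n$, $|\mu|\le1/5$, and the first two terms in braces sum to $\tau(z)\chi(ht)\{1+\epsilon\tau(z)\tau(t)\}$. This sum is nonzero only if $|z|>1\ge h|t|$, and it then has the sign of $z$. So $\mu(z,t)$ is nonzero and has the sign of $z+\iota ht$ whenever the latter is nonzero.

In every law, $X$ is standard normal, $A$ is a random sign independent of $(X,\widetilde Y)$, and $Y=A\widetilde Y$. Thus $Q(a;X)=aE(\widetilde Y\mid X)$. For $S\subset\{2,\dots,p\}$ with $|S|=s-1$, put $u_S=(s-1)^{-1/2}1_S$, $Z=X_1$ and $T=u_S^\top X$. The family $\mathcal F$ consists of the following laws.

- Under $P_S$, the variable $\widetilde Y\in\{\pm1,\pm2\}$ has conditional probabilities $m_y(Z,T)$, where
$$m_{\pm1}=\tfrac14+\zeta\pm\tfrac12\mu,\qquad m_{\pm2}=\tfrac14-\zeta,\qquad \zeta=\tfrac14\omega(|\mu|-\mu^2). \tag{S5}$$
- Under $P_0$, the probabilities are $\bar m_y(Z)$, where $\bar m_y(z)=E\,m_y(z,T)$. The conditional mean is $\mu_0(z)=E\mu(z,T)$.
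- Under $P_1$, we add $\pm c_1n^{-1/2}\mu_0/2$ to $\bar m_{\pm1}$. The conditional mean is $(1+c_1n^{-1/2})\mu_0$.

All these probabilities are at least $1/8$. We have

$$10\mu_0(z)=\tau(z)E\chi(hT)+E\gamma(z+\iota hT).$$

This is odd and is positive for $z>0$. For $\iota=1$, the last term equals $\int_0^\infty\gamma(y)\{\varphi_h(y-z)-\varphi_h(y+z)\}\,dy$, where $\varphi_h$ is the normal density with standard deviation $h$, and this is positive for $z>0$. The optimal rule is therefore $\mathrm{sgn}(Z)$ under $P_0$ and $P_1$, and $\mathrm{sgn}(Z+\iota hT)$ under $P_S$. This proves (a).

**Step 2: the surrogate minimizers.** Write $\mu_P=E_P(\widetilde Y\mid X)$. Direct calculation gives

$$\Gamma=2\widetilde Y,\qquad M=|2\widetilde Y-\omega\mu_P|+\omega|\mu_P|\in[2,5].$$

The risk is strictly convex, and its first-order condition is

$$E\{M\tanh(X^\top\beta/2)X\}=2E(\mu_PX). \tag{S6}$$

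Let $\Theta(x)=E\{Z\tanh(xZ/2)\}$, which increases continuously from $0$ to $E|Z|$ on $[0,\infty)$. Under every law in $\mathcal F$,

$$2E(\mu_PZ)\to E\{Z\tau(Z)\}/5\in(0,E|Z|/5].$$

Under $P_0$ and $P_1$, the covariates $X_2,\dots,X_p$ are centered and independent of $(Z,\widetilde Y)$. At $\beta=xe_1$ with $x\ge0$, equation (S6) reduces to its first coordinate. Its left side is continuous in $x$ and lies between $2\Theta(x)$ and $5\Theta(x)$. So $\beta^*=xe_1$, with $x$ bounded away from zero and infinity. In particular, $D^*$ is optimal under $P_0$, and $\Delta=2\mu_0$ vanishes on its boundary.

Under $P_S$, we have $E(|\widetilde Y|\mid X)=3/2-2\zeta$ and $E(\mathrm{sgn}\,\widetilde Y\mid X)=\mu$. Hence

$$E(M\mid X)=3-4\zeta-\omega\mu^2+\omega|\mu|=3.$$

By rotation invariance, (S6) becomes

$$3\Theta(\|\beta\|_2)\,\beta/\|\beta\|_2=2\{E(\mu Z)e_1+E(\mu T)u_S\}.$$

Moreover,

$$10E(\mu T)=\epsilon\,E\{\tau(Z)^2\}\,E\{T\tau(T)\}+E\{T\gamma(Z+\iota hT)\}.$$

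The last term is zero if $\iota=0$. If $\iota=1$, conditioning on $T$ bounds it by $C(h^{r+1}+\epsilon^2)=o(\epsilon)$. Thus $\|\beta^*\|_2$ is bounded away from zero and infinity, and $\beta^*$ is a positive multiple of $e_1+\vartheta u_S$, where $\vartheta=E(\mu T)/E(\mu Z)$. Since $\vartheta/\epsilon\to E\{\tau(Z)^2\}\in(0,1/3)$,

$$c\epsilon\le\vartheta\le\epsilon/2\le h/2. \tag{S7}$$

**Step 3: membership in $\mathcal P$.** Condition (C1) is immediate, and $b=0$. The vector $\beta^*$ is $s$-sparse, and

$$H(\beta^*)\succeq\tfrac12E\{\mathrm{sech}^2(X^\top\beta^*/2)XX^\top\}.$$

The right side has eigenvalues bounded below because $X$ is standard normal and $\|\beta^*\|_2$ is bounded. This gives (C2).

For (C3), take $e=e_1$ and let $\varphi$ be the standard normal density. The function $h^r\tau(\cdot/h)$ has bounded $r$-Hölder norm for $h\le1$. So does $q=2\mu(\cdot,t)\varphi$, uniformly in $t$. Averaging over $t$ gives the bound for $P_0$ and $P_1$.

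For (C5), condition on $(X,\widetilde Y)$. The score is then fixed, while $W_{D^*(X)}$ equals $D^*(X)(2\widetilde Y-\omega\mu_P)$ or $D^*(X)\omega\mu_P$ with equal probability. Its conditional variance is $(\widetilde Y-\omega\mu_P)^2\ge9/16$. Hence $\mathcal F\subset\mathcal P$ for $B\ge B_0(r)$.

**Step 4: separation of the values.** Let $V_S,V_0,V_1$ be the targets under $P_S,P_0,P_1$. The number $V_S$ does not depend on $S$. By the definition of $\mu_0$,

$$V_S-V_0=E[\mu(Z,T)\{\mathrm{sgn}(Z+\vartheta T)-\mathrm{sgn}(Z)\}].$$

The signs differ only when $|Z|\le\vartheta|T|$. There, by (S7), only the term in $\gamma$ contributes to $\mu$. Substituting $z=-y\vartheta t$ gives

$$V_S-V_0=\frac{\vartheta}{5}\int_0^1E\big[T\,\gamma\{(\iota h-y\vartheta)T\}\,\varphi(y\vartheta T)\big]\,dy .$$

The integrand is nonnegative if $\iota=1$ and nonpositive if $\iota=0$. For $y\in[1/2,1]$, (S7) places $|\iota-y\vartheta/h|$ in a fixed interval $[c_2,1]$ with $c_2>0$. Dropping the $\tanh$ term, which has the same sign, and using $\varphi(y\vartheta T)\ge\varphi(T)$,

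$$|V_S-V_0|\ge\frac{\vartheta h^r}{10}\min_{c_2\le x\le1}E\{T\tau(xT)\varphi(T)\}\ge c\,\epsilon^{1+\alpha}. \tag{S8}$$

We also have

$$V_1-V_0=c_1n^{-1/2}E|\mu_0(Z)|\ge c\,c_1n^{-1/2}. \tag{S9}$$

**Step 5: indistinguishability.** Put

$$\Lambda_S=\frac{dP_S}{dP_0}-1=\frac{m_{\widetilde Y}(Z,T)}{\bar m_{\widetilde Y}(Z)}-1.$$

Each $m_y$ is a 1-Lipschitz function of $\mu$, and $\bar m_y\ge1/8$. Hence

$$E_0\Lambda_S^2\le32\,E\,\mathrm{var}(\mu\mid Z)\le C\big[\mathrm{pr}\{|T|>1/(2h)\}+\epsilon^2+\iota h^{2r+1}\big]\le C_2\epsilon^2,$$

where $C_2$ does not depend on $c_1$.

Under $P_0$, given $(Z,\widetilde Y)$, the variables $\Lambda_S$ and $\Lambda_{S'}$ are the same centered function of two jointly Gaussian standard variables. These have correlation $|S\cap S'|/(s-1)$. By the inequality of Gebelein (1941), transforming jointly Gaussian variables cannot increase their absolute correlation. Therefore

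$$|E_0\Lambda_S\Lambda_{S'}|\le C_2\epsilon^2\,\frac{|S\cap S'|}{s-1}\le2C_2c_1^2\,|S\cap S'|\,\frac{\log p}{n}.$$

Choose $c_1$ so that $2C_2c_1^2\le\kappa$. Let $\bar P$ be the average of $P_S^n$ over $S$. For independent uniform $S$ and $S'$,

$$1+\chi^2(\bar P,P_0^n)=E(1+E_0\Lambda_S\Lambda_{S'})^n\le E\,p^{\kappa|S\cap S'|}\le(1+sp^{\kappa-1})^s\le\exp(p^{-\kappa}).$$

The second inequality bounds a hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). The last uses $s\le p^{1/2-\kappa}$. So the total variation distance between $\bar P$ and $P_0^n$ tends to zero.

For one observation, $\chi^2(P_1,P_0)\le c_1^2/(4n)$. The total variation distance between $P_1^n$ and $P_0^n$ is thus at most $(e^{1/36}-1)^{1/2}/2<0.1$.

**Step 6: conclusion.** By (S8) and (S9), one of $\bar P$ and $P_1^n$ has a target at distance at least $2c\rho_n$ from $V_0$. It is also within $0.1$ of $P_0^n$ in total variation. No estimate is within distance less than $c\rho_n$ of both targets. The two error probabilities therefore sum to at least $0.9$, which proves (b).

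An interval as in (c) contains $V_0$ with $P_0$-probability at least $0.95$. It contains the other target with $P_0$-probability at least $0.85$. It contains both with probability at least $0.8$, which proves (c). ∎
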